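# Recognizing Markov α-Potential Games Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The game elasticity parameter $\alpha$ of Guo, Li, Maheshwari, Sastry and Wu measures how far a Markov game is from having a potential. We ask whether $\alpha$ can be determined exactly from the data of a finite game, and show that it cannot. For every rational discount factor in $(0,1)$ there is a fixed transition kernel, with two players and two actions each, for which no algorithm decides from the rational payoffs whether $\alpha=1$ or $\alpha>1$. There is also a rational game with 33 states whose $\alpha$ is transcendental, so that none of its $\alpha$-potential functions is semi-algebraic. Approximating $\alpha$ to a precision given in binary is PSPACE-complete. The main tool is an exact representation: up to a known integer, the maximal long-run average of any rational polynomial nearest-neighbour interaction on a cube is the elasticity parameter of a two-player game.

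## 1 Introduction

Potential functions reduce the search for equilibria to a single optimization problem, but few Markov games have one [15]. Guo, Li, Maheshwari, Sastry and Wu [11] therefore attach to every finite Markov game its *game elasticity parameter* $\alpha$. This is the least uniform error with which one function of the joint policy tracks all unilateral changes of utility. It controls the quality of the resulting equilibria and the Nash-regret of learning algorithms [9, 11].

For a finite static game, $\alpha$ is the value of a linear program [5]. For a Markov game, [11] gives a semi-infinite linear program whose value $\bar\alpha$ is an upper bound. This leaves a basic question: *can $\alpha$ itself be determined from the payoffs, the transition kernel and the discount factor?*

One would expect so. Under stationary policies the utilities are rational functions on a polytope. Zero-sum values, stationary equilibria, the bound $\bar\alpha$ and the condition $\alpha=0$ are all definable in the first-order theory of the reals. Questions about them are therefore decidable, and the numbers so defined are algebraic. The definition of $\alpha$, however, quantifies over functions. We show that this quantifier cannot be eliminated.

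First, we prove a universality theorem (Theorem 3.1). For any rational polynomial $p(x,x')$ on a cube, the largest long-run average of $p$ along a sequence equals $\alpha-M$ for an explicit two-player game and integer $M$. The difficulty is that a utility is linear-fractional in the action distribution at each state, so a game cannot simply evaluate a polynomial of the policies. We use the fact that, along a cycle of unilateral deviations, each policy meets two opposing policies. One reads its coordinates and the other reads their reciprocals. These two readings suffice to produce every polynomial without error.

Second, we draw consequences. Deciding whether a game is a Markov $1$-potential game is undecidable, even for a fixed kernel (Theorem 4.1). The parameter can be transcendental, and then $\bar\alpha>\alpha$ and no semi-algebraic potential is optimal (Theorem 4.2). Approximation is possible, and is PSPACE-complete (Theorem 4.3). All the negative results hold for zero-sum games in which every stage game is an exact potential game.

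### 1.1 Additional Related Works

Existing methods bound $\alpha$ from above. Analytic bounds appear in [11, 12]. The closest recent work is by Chen and Maheshwari [6], who compute the best potential within a prescribed finite-dimensional linear family, using a reduction to finitely many deviations. Kalanther et al. [14] learn near-potentials through a local surrogate, and Etesami [9] replaces a general $\alpha$-potential by the discounted value of a stage function, at some loss. We know of no earlier undecidability or transcendence result for $\alpha$. Theorem 4.2 shows that no reduction to finitely many deviations exists for the unrestricted problem.

Several ingredients are classical. The closed-path formula in Proposition 2.1 goes back to Diliberto and Straus [7], and it quantifies the cycle criterion of Monderer and Shapley [16]. Real algebraic methods for stochastic games originate with Bewley and Kohlberg [2]. Maximal long-run averages are the subject of ergodic optimization, where Gayral and Hoyrup [10] prove that they are computable reals under general hypotheses. Encoding Post's correspondence problem by affine contractions is an idea of Dube [8]. The joint spectral radius is an earlier example of an approximable quantity with an undecidable threshold problem [3].

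### 1.2 Notations

We write $\mathbb Z_L$ for the integers modulo $L$ and $\|\cdot\|$ for the Euclidean norm. A *cycle* in a set $B$ is a sequence $(z(k))_{k\in\mathbb Z_L}$ in $B$ with $L\ge1$; repetitions are allowed. For bounded $c:B\times B\to\mathbb R$, put
$$\lambda(c):=\sup_{\text{cycles}}\ \frac1L\sum_{k\in\mathbb Z_L}c\big(z(k),z(k+1)\big).$$

## 2 Markov games and the elasticity parameter

We consider two players. A game $\mathcal G$ has a finite state set $S$, finite action sets $A_1,A_2$, payoffs $u_i(s,a)$, a kernel $P(s'|s,a)$ and a discount factor $\gamma\in(0,1)$. It is *rational* if all these numbers are rational. Let $\Pi_i$ be the set of randomized stationary policies of player $i$, let $\Pi=\Pi_1\times\Pi_2$, and let
$$V_i(s,\pi)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^ku_i(s^k,a^k)\,\Big|\,s^0=s\Big].$$

**Definition 2.1** (Game elasticity parameter [11]). For $\Psi:S\times\Pi\to\mathbb R$, let $\widehat{\mathbf d}(\Psi,\mathcal G)$ be the supremum of
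$$\big|\Psi(s,\pi_i',\pi_{-i})-\Psi(s,\pi_i,\pi_{-i})-V_i(s,\pi_i',\pi_{-i})+V_i(s,\pi_i,\pi_{-i})\big|$$
over all $s,i,\pi_i,\pi_i',\pi_{-i}$. Set $\alpha(\mathcal G):=\inf_\Psi\widehat{\mathbf d}(\Psi,\mathcal G)$. A minimizer is an *$\alpha$-potential function*.

The bound $\bar\alpha$ of [11] is the minimum of $\widehat{\mathbf d}$ over the discounted values of stage functions $\phi(s,a)$ with $\|\phi\|_\infty\le2\max_i\|u_i\|_\infty$.

Put $W_s:=V_1(s,\cdot)-V_2(s,\cdot)$. For a bounded function $W$ on a product $X\times Y$, put
$$E(W):=\inf_{f,g}\sup_{x,y}|W(x,y)-f(x)-g(y)|.$$

**Proposition 2.1.**

(i) $\alpha(\mathcal G)=\max_sE(W_s)$.

(ii) With the supremum taken over cycles in $X\times Y$,
$$E(W)=\sup\ \frac1{2L}\sum_{k\in\mathbb Z_L}\big[W(x(k),y(k))-W(x(k+1),y(k))\big].\tag{1}$$

(iii) Let $U=\max_i\|u_i\|_\infty/(1-\gamma)$, and let $\ell$ be a Lipschitz constant of all $V_i(s,\cdot)$ in the maximum norm. There is a $3\ell$-Lipschitz $\alpha$-potential function bounded by $3U$.

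**Remark 2.1.** In [11] the infimum is taken over an equi-continuous class bounded by $4U$, with an unspecified modulus. By (iii), this gives the same number whenever the modulus admits $3\ell$-Lipschitz functions. It is also the least admissible $\alpha$ when the definition asks only for $\widehat{\mathbf d}\le\alpha$, as in [6, 9].

**Definition 2.2** (Elementary game). A rational game is *elementary* if each player has two actions, $u_1=-u_2$, and at each state the payoff depends on the action of at most one player.

Every stage game of an elementary game is an exact potential game. Up to the isomorphism of [16], these games are thus Markov congestion games in the sense of [11]. Adding players who have a single action does not change $\alpha$, so the negative results below extend to any larger number of players.

## 3 Universality of the elasticity parameter

Throughout this section, $\gamma\in(0,1)$ is a fixed rational number.

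**Theorem 3.1** (Universality). For all $d,\Delta\ge1$ there are a state set $S$ and a kernel $P$ with the following property. From any polynomial $p(x,x')$ on $[0,1]^d\times[0,1]^d$ with rational coefficients and degree at most $\Delta$, one can compute an integer $M\ge1$ and an elementary game $\mathcal G$ on $(S,P,\gamma)$ such that
$$\alpha(\mathcal G)=M+\lambda(p).$$
For fixed $\Delta$, the construction takes time polynomial in $d$ and the bit size of $p$.

The proof passes through a class of functions that a game can evaluate directly.

**Definition 3.1** (Tree function). Let $D$ be a finite set of variables and $D'=\{v':v\in D\}$ a disjoint copy. Let $B=\prod_{v\in D}[l_v,h_v]$ be a rational box with $0<(1-\gamma)h_v<l_v<h_v$. Take a tree on the nodes $\{o\}\cup D\cup D'$, rooted at $o$. For $z,z'\in B$, put
$$\zeta_o=1,\qquad\zeta_v=z_v,\qquad\zeta_{v'}=1/z'_v.$$
The *monomial* $m_n(z,z')$ of a node $n$ is the product of the $\zeta$'s on the path from $o$ to $n$, including $n$. A *tree function* is a sum $c=\sum_nr_nm_n$ with rational coefficients $r_n$.

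Lemma 3.1 realizes tree functions by games. Lemma 3.2 produces the negative terms of a polynomial, and Lemma 3.3 produces the positive ones.

**Lemma 3.1** (Realization). Let $c$ be a tree function. For every integer $M$ above an explicit bound, there is an elementary game with $12|D|+9$ states and $\alpha=M+\lambda(c)$. Its kernel depends only on the tree, the box and $\gamma$.

Fix a rational $\rho\in(1,2]$ with $\rho^{-2}>1-\gamma$. Along a cycle, write $m_n(k)=m_n(z(k),z(k+1))$. Two nonempty lists of nodes $a_1,\dots,a_I$ and $b_1,\dots,b_J$, with repetitions allowed, define a *mean*
$$g(k)=\Big(\prod_{i=1}^Im_{a_i}(k)\prod_{j=1}^Jm_{b_j}(k-1)\Big)^{1/(I+J)}.$$

**Lemma 3.2** (Subtracting means). Let $c$ be a tree function whose monomials all take values in $[1/\rho,\rho]$. Given finitely many means $g$ and rational weights $K_g\ge0$, there is a tree function $\hat c$ with
$$\lambda(\hat c)=\sup_{\text{cycles in }B}\frac1L\sum_k\Big[c(z(k),z(k+1))-\sum_gK_g\,g(k)\Big].$$
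The tree and box of $\hat c$ do not depend on the weights or on the coefficients of $c$.

**Lemma 3.3** (Changing sign). Let $T>0$ and $\nu,\ \nu\omega,\ 1/\omega\in[1/2,2]$. Put $\sigma=(\nu\omega^2)^{1/4}$. Then
$$H(T,\nu,\omega):=2\Big(\nu\omega+\frac1\omega\Big)-12\Big(\sigma+\frac1\sigma-2\Big)-3\nu^{2/3}T^{-1/3}\le T,$$
with equality when $\nu=T^2$ and $\omega=1/T$.

### Proof of Theorem 3.1

Let $\kappa=\Delta+2$, and choose a rational $\tau>1$ with $\tau^{2\kappa}\le\rho$. Substitute $t_i=1+(\tau-1)x_i$, and likewise for $x'$. Then
$$p=\sum_\mu(p_\mu^+-p_\mu^-)T_\mu,\qquad T_\mu=\prod_it_i^{e_i}(t_i')^{e_i'},$$
where $p^\pm_\mu\ge0$ are rational and $\mu=(e,e')$ ranges over all exponents of total degree at most $\Delta$.

Take as variables
$$y_i=t_i^\kappa\in[1,\tau^\kappa],\qquad\nu_\mu\in[1,\tau^{2\kappa}],\qquad\omega_\mu\in[\tau^{-\kappa},1].$$
Make each node $\omega_\mu$ a child of $\nu_\mu$, and make every other non-root node a child of $o$. The monomials $m_n(k)$ are
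$$1,\quad y_i(k),\quad\nu_\mu(k),\quad\nu_\mu(k)\omega_\mu(k),\quad\frac1{y_i(k+1)},\quad\frac1{\nu_\mu(k+1)},\quad\frac1{\omega_\mu(k+1)}.$$
They all lie in $[1/\rho,\rho]$. Consider the tree function
$$c=\sum_\mu p_\mu^+\big(24+2\nu_\mu\omega_\mu+2/\omega_\mu'\big).$$

Write $T_\mu(k)=T_\mu(t(k),t(k+1))$ and $\sigma_\mu=(\nu_\mu\omega_\mu^2)^{1/4}$. For each $\mu$, form the four means below. In each row, pad the lists with the root so that both are nonempty and $I+J$ has the stated value.

| $g(k)$ | factors $m_{a_i}(k)$ | factors $m_{b_j}(k-1)$ | $I+J$ | $K_g$ |
|---|---|---|---|---|
| $T_\mu(k-1)$ | each $y_i(k)$, $e_i'$ times | each $y_i(k-1)$, $e_i$ times | $\kappa$ | $p_\mu^-$ |
| $\sigma_\mu(k)$ | $\nu_\mu(k)\omega_\mu(k)$ twice | $1/\nu_\mu(k)$ | $4$ | $12p_\mu^+$ |
| $1/\sigma_\mu(k)$ | none | $1/\nu_\mu(k)$; $1/\omega_\mu(k)$ twice | $4$ | $12p_\mu^+$ |
| $\nu_\mu(k)^{2/3}T_\mu(k)^{-1/3}$ | $\nu_\mu(k)$, $2\kappa$ times; each $1/y_i(k+1)$, $e'_i$ times | each $1/y_i(k)$, $e_i$ times | $3\kappa$ | $3p_\mu^+$ |

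Apply Lemma 3.2. Shifting the index of a term does not change its sum over a cycle, so
$$\lambda(\hat c)=\sup\frac1L\sum_k\sum_\mu\Big[p_\mu^+H\big(T_\mu(k),\nu_\mu(k),\omega_\mu(k)\big)-p_\mu^-T_\mu(k)\Big].$$
Each pair $(\nu_\mu(k),\omega_\mu(k))$ occurs in only one summand, and the value $(T_\mu(k)^2,1/T_\mu(k))$ lies in its range. Maximizing over these pairs with Lemma 3.3 gives $\lambda(\hat c)=\lambda(p)$. The tree and box of $\hat c$ depend only on $d,\Delta,\gamma$, so Lemma 3.1 gives the required game.

For fixed $\Delta$, the tree built in Appendix B.2 has $O(d^\Delta)$ nodes and bounded depth, and all its intervals lie in $[1/\rho,\rho]$. In Appendix B.1 one can therefore take $1/\epsilon=O(d^\Delta)$, and all numbers have polynomial bit size. ∎

## 4 Computing α

### 4.1 Undecidability

**Theorem 4.1.** For every rational $\gamma\in(0,1)$ there are a state set $S$ and a kernel $P$ for which the following problem is undecidable: given an elementary game on $(S,P,\gamma)$ with $\alpha\ge1$, decide whether $\alpha=1$.

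We reduce from Post's correspondence problem. An instance consists of $q$ pairs $(X_j,Y_j)$ of nonempty words over $\{1,2\}$. A *match* is a nonempty sequence $j_1,\dots,j_n$ with $X_{j_1}\cdots X_{j_n}=Y_{j_1}\cdots Y_{j_n}$. Existence of a match is undecidable for some fixed $q$. Indeed, in the standard reduction from Turing machine acceptance [13, Section 8.5], the number of pairs depends only on the machine. One may take that machine universal and encode letters by binary blocks of equal length.

**Lemma 4.1.** From an instance with $q$ pairs one can compute a rational polynomial $p$ on $[0,1]^{2q+3}\times[0,1]^{2q+3}$, of degree at most $2q+1$, such that $\lambda(p)>0$ if there is a match and $\lambda(p)=0$ otherwise.

### Proof of Theorem 4.1

Take $(S,P)$ from Theorem 3.1 with $d=2q+3$ and $\Delta=2q+1$. Apply that theorem to the polynomial of Lemma 4.1, and divide all payoffs by $M$. The resulting game has $\alpha=1+\lambda(p)/M$. This equals $1$ exactly when there is no match. ∎

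**Remark 4.1.** By scaling, the threshold $1$ can be replaced by any positive rational. Adding a common payoff to both players leaves every $W_s$ unchanged. Hence the problem is undecidable even for arbitrarily small perturbations of a team game, with a correspondingly small threshold. The threshold $0$ is decidable, since $E(W_s)=0$ means that all sums in (1) with $L=2$ vanish, which is an identity of rational functions.

**Remark 4.2.** By Theorem 4.3 below, the games with $\alpha>1$ can be enumerated. The games with $\alpha\le1$ therefore cannot. So no system of finite, algorithmically checkable certificates for the bound $\alpha\le1$ is both sound and complete.

### 4.2 Transcendence

A function is *semi-algebraic* if its graph is described by a Boolean combination of finitely many polynomial inequalities with real coefficients. Examples are polynomials, ReLU networks, and discounted values of stage functions.

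**Theorem 4.2.** For every rational $\gamma\in(0,1)$ there is an elementary game with 33 states whose parameter $\alpha$ is transcendental. In this game:

(i) no $\alpha$-potential function is semi-algebraic, and in particular $\bar\alpha>\alpha$;

(ii) restricting the players to any finite sets of policies gives a parameter strictly smaller than $\alpha$.

The proof uses a tree function whose optimal sequences are rotations of a multiplicative circle.

**Lemma 4.2.** Let $b>1$ and $1/(b\ln b)\le\theta\le1/\ln b$. On $B=[1,b]^2$, the function
$$c_\theta\big((x,y),(x',y')\big)=\frac{y-1}{b-1}-\theta\,\frac{yx}{x'}$$
satisfies $\lambda(c_\theta)=-\log_b(e\,\theta\ln b)$.

### Proof of Theorem 4.2

Take a rational $b$ with $1<b<1/(1-\gamma)$. For rational $\theta$, the function $c_\theta$ is a tree function with $|D|=2$: use the path $o,y,x,x'$ and attach $y'$ to $o$. Choose rationals $\theta_1,\theta_2$ in the range of Lemma 4.2 with $\theta_1/\theta_2=(r+1)/r$, where $r$ is a large prime dividing neither the numerator nor the denominator of $b$.

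Lemma 3.1, with a common $M$, gives two games with 33 states whose parameters differ by $\log_b((r+1)/r)$. This number is irrational by unique factorization. By the Gelfond–Schneider theorem [1], an irrational quotient of logarithms of positive algebraic numbers is transcendental. So at least one of the two parameters is transcendental. Fix such a game.

By the Tarski–Seidenberg theorem [4], a real number defined by a first-order formula with rational coefficients over the ordered field $\mathbb R$ is algebraic.

For (i), suppose some $\alpha$-potential function is semi-algebraic, and regard the coefficients in its description as unknowns. Consider the set of $\beta$ for which some choice of these coefficients describes a function $\Psi$ with $\widehat{\mathbf d}(\Psi,\mathcal G)\le\beta$. This set is definable with rational coefficients, and it equals $[\alpha,\infty)$. Hence $\alpha$ is algebraic, a contradiction. Since $\bar\alpha$ is attained by a rational function of $\pi$, it follows that $\bar\alpha>\alpha$.

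For (ii), the proofs of Proposition 2.1(i) and (ii) apply to arbitrary sets of policies. For finite sets, the supremum in (1) is attained at some length $L$, because closed walks in a finite graph split into simple cycles. In the full game, the maximum over all states and all cycles of length $L$ is algebraic and at most $\alpha$. It is therefore smaller than $\alpha$. ∎

**Remark 4.3.** For $\gamma>1/2$ one may take $b=2$ and $\theta\in\{1,3/4\}$. The two parameters are then $M-\log_2(e\ln2)$ and $M-\log_2(\tfrac34e\ln2)$. The proof shows that at least one is transcendental, but does not say which.

### 4.3 Approximation

**Theorem 4.3.** Given a rational two-player game and rationals $\beta$ and $\eta>0$ in binary, one can distinguish $\alpha\ge\beta$ from $\alpha\le\beta-\eta$ in polynomial space. The problem is PSPACE-hard for elementary games with any fixed rational $\gamma\in(0,1)$.

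### Proof of Theorem 4.3

*Upper bound.* The Bellman equation gives
$$|V_i(s,\pi)-V_i(s,\tilde\pi)|\le\frac{\|u_i\|_\infty}{(1-\gamma)^2}\max_{s'}\|\pi(s')-\tilde\pi(s')\|_1 .$$
So each player's policies can be rounded to a grid, with polynomially many bits per policy, while changing each $W_s$ by at most $\eta/8$. On the grid, the supremum in (1) is attained with $L$ at most the number of grid policies.

A nondeterministic machine guesses $s$ and then such a cycle, one policy at a time. It computes each value of $W_s$ by solving a linear system and rounds it to a multiple of $\eta/8$. It stores only the first and current policies, a counter and the running sum. It accepts if the average is at least $\beta-\eta/2$. Some branch accepts if $\alpha\ge\beta$, and none does if $\alpha\le\beta-\eta$. Savitch's theorem, $\mathrm{NPSPACE}=\mathrm{PSPACE}$ [13], completes this part.

*Hardness.* Take a deterministic polynomial-space machine and an input. Form a digraph whose vertices are pairs (configuration, counter), with enough counter bits for the entire run. An ordinary edge performs one step and increments the counter, without wrapping around. Each accepting vertex has an edge to the initial configuration with counter zero. Every directed cycle must use an edge of the second kind, so a cycle exists exactly when the input is accepted.

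The edge relation has a polynomial-size circuit. Add a coordinate to each vertex for every gate, recording the gate values on its outgoing edge. This gives a 3-CNF formula $\psi(x,x')$ whose digraph on $\{0,1\}^d$ has a directed cycle exactly when the input is accepted. We may assume that no clause repeats a variable.

Let $-p$ be the multi-affine polynomial that counts the violated clauses. It has degree at most 3. For $L\ge2$, the cycle sum of $p$ is affine in each coordinate of each $x(k)$, and a cycle with $L=1$ can be doubled. So Boolean cycles suffice to compute $\lambda(p)$.

If the input is accepted, then $\lambda(p)=0$. Otherwise every simple Boolean cycle has a violated step and length at most $2^d$, so $\lambda(p)\le-2^{-d}$. Apply Theorem 3.1 with $\Delta=3$, and set $\beta=M$ and $\eta=2^{-d}$. ∎

## 5 Conclusion

Elasticity parameters of two-player Markov games represent all maximal long-run averages of rational polynomials on cubes. As a result, $\alpha$ can be approximated in polynomial space, but no algorithm compares it exactly with a positive threshold, and semi-algebraic potentials need not attain it. Some loss of exactness, such as the passage from $\alpha$ to $\bar\alpha$ in [11], is therefore unavoidable in any general certification method. Our results concern exact values and exponentially small errors, and do not address constant-factor approximation. The least number of states for which undecidability holds remains open.

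## Appendix A. Proofs in Section 2

### A.1 Proof of Proposition 2.1

(i) The states can be treated separately, so fix $s$ and write $(x,y)=(\pi_1,\pi_2)$. Suppose $\widehat{\mathbf d}(\Psi,\mathcal G)\le\beta$. For each $y$, the function $V_1-\Psi$ oscillates by at most $\beta$ in $x$, so it lies within $\beta/2$ of some $g(y)$. Likewise $\Psi-V_2$ lies within $\beta/2$ of some $f(x)$. Adding gives $E(W_s)\le\beta$.

Conversely, suppose $\varepsilon=W_s-f-g$ satisfies $|\varepsilon|\le\beta$, and put
$$\Psi=\tfrac12(V_1+V_2+f-g).\tag{2}$$
Then $V_1-\Psi=g+\varepsilon/2$ and $V_2-\Psi=-f-\varepsilon/2$. So every unilateral error is at most $\beta$.

(ii) Let $\beta$ be the supremum in (1). The sums in (1) vanish on functions $f(x)+g(y)$, so $\beta\le E(W)$.

For the converse, give the edge $x\to y$ the weight $W(x,y)-\beta$, and give the edge $y\to x$ the weight $-W(x,y)-\beta$. No closed walk has positive weight. Let $h(v)$ be the supremum of the weights of walks from a fixed vertex to $v$. It is finite, because such a walk can be closed with at most two edges of bounded weight. Then
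$$h(y)\ge h(x)+W(x,y)-\beta,\qquad h(x)\ge h(y)-W(x,y)-\beta.$$
Hence $|W(x,y)+h(x)-h(y)|\le\beta$.

(iii) We use the leveling step of [7]. Given $f,g$ with finite error, replace $f(x)$ by the average of the supremum and infimum of $W_s(x,\cdot)-g$. Then do the same for $g$. The error does not increase. The new $f$ and $g$ are $2\ell$-Lipschitz and oscillate by at most $4U$. After a constant is added, the function (2) is $3\ell$-Lipschitz and bounded by $3U$. The Arzelà–Ascoli theorem, applied to a minimizing sequence, gives a minimizer with the same properties. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Lemma 3.1

**States and actions.** Call the elements of $\mathbb Z_4$ *labels*. Player 1 owns the even labels and player 2 owns the odd ones. An even label and an odd label always form a set $\{j,j+1\}$ for a unique $j$.

The states are an initial state $s_*$, the pairs $(j,v)\in\mathbb Z_4\times D$, and absorbing states $\bot_j$ and $\bot_{j,n}$ for each label $j$ and node $n$. Their number is $1+4|D|+4+4(2|D|+1)=12|D|+9$. Put $s_j(v)=(j,v)$ and $s_j(v')=(j+1,v)$.

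At a non-absorbing state, the actions determine a *phase* and a *node*.

- At $s_*$, each player names one of her labels. If these are $\{j,j+1\}$, the phase is $j$ and the node is $o$.
- At $(i,v)$, the owner of $i$ chooses $\xi\in\{l_v,h_v\}$, and the other player names one of her labels. Naming $i+1$ gives phase $i$ and node $v$. Naming $i-1$ gives phase $i-1$ and node $v'$.

At $\bot_j$ and $\bot_{j,n}$ the phase is $j$, and actions have no effect.

**Transitions.** In phase $j$ at node $n$, the *successors* are $\bot_{j,n}$ and the states $s_j(n^+)$ for the children $n^+$ of $n$. Each successor is reached with probability
$$\epsilon\ \text{ if }n=o,\qquad\epsilon\xi\ \text{ if }n=v,\qquad\epsilon/h_v\ \text{ if }n=v'.$$
If $n=v'$, the state also stays unchanged with probability $(1-\xi/h_v)/\gamma$. This is less than 1 because $l_v>(1-\gamma)h_v$. All remaining probability goes to $\bot_j$. Choose a rational $\epsilon>0$ so small that this remainder is always at least $\epsilon$.

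**Payoffs.** Let $|n|$ be the depth of $n$, with $|o|=0$. Put
$$\tilde r_n=r_n(\gamma\epsilon)^{-|n|-1},\qquad R=\max_n|\tilde r_n|,$$
and take any positive integer
$$M\ge\frac{2R}{\epsilon(1-\gamma)}.\tag{3}$$
Set $u_1=-u_2=(w^{\rm I}+w^{\rm II})/2$, where:

- $w^{\rm I}=0$ at $s_*$, and $w^{\rm I}=(-1)^j(1-\gamma)M/\gamma$ elsewhere, with $j$ the current phase;
- $w^{\rm II}=(-1)^j(1-\gamma)\tilde r_n$ at $\bot_{j,n}$, and $w^{\rm II}=0$ elsewhere.

The game is elementary, and $W_s$ is the discounted value of $w^{\rm I}+w^{\rm II}$. Along any play, the discounted sum of $w^{\rm II}$ has modulus at most $R$. That of $w^{\rm I}$ has modulus at most $M/\gamma$, and at most $M$ if the play starts at $s_*$.

**Step 1: faithful policies.** Suppose a policy names the label $i$ at $s_*$ with probability one. Its *point* $z\in B$ is defined by letting $z_v$ be the expectation of $\xi$ at $(i,v)$. Call the policy *faithful* if it names $i$ at every state where it names a label.

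Consider two faithful policies with labels $j,j+1$ and points $z,z'$ respectively. From $s_*$, the phase is always $j$, so $w^{\rm I}$ contributes $(-1)^jM$. The discounted probability of passing from node $n$ to any given successor is $\gamma\epsilon\zeta_n$. This is immediate for $n=o$ and $n=v$. For $n=v'$, summing over the self-loop gives
$$\frac{\gamma\epsilon}{h_v}\sum_{k\ge0}\Big(1-\frac{z_v'}{h_v}\Big)^k=\frac{\gamma\epsilon}{z_v'}.$$
Thus $\bot_{j,n}$ is reached with discounted probability $(\gamma\epsilon)^{|n|+1}m_n(z,z')$, and $w^{\rm II}$ contributes $(-1)^jc(z,z')$. Hence
$$(-1)^jW_{s_*}=M+c(z,z'),\qquad|c|\le R.\tag{4}$$

**Step 2: other policies.** For two policies with labels $j,j+1$ and points $z,z'$, faithful or not, we claim that
$$-M+R\le(-1)^jW_{s_*}\le M+c(z,z').\tag{5}$$
With probability at least $\epsilon$ the play moves directly to $\bot_j$. So $(-1)^jW_{s_*}\ge-M+2\epsilon M-R$, and (3) gives the lower bound.

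For the upper bound, couple the play with that of the faithful policies having the same labels and points. The two plays agree until the first time the actual phase differs from $j$. If that time is finite, the phase is then $j\pm1$, which reverses the sign of $w^{\rm I}$. From that time on, the discounted sum of $(-1)^j(w^{\rm I}+w^{\rm II})$ is at least $M/\gamma-R$ in the faithful play. In the actual play it is at most
$$M/\gamma-2(1-\gamma)M/\gamma+R\le M/\gamma-R,$$
by (3). Taking expectations and using (4) proves the claim.

**Step 3: cycles at $s_*$.** List the policies of a cycle in (1) alternately as $\pi(0),\dots,\pi(2L-1)$, with even indices belonging to player 1. The sum in (1) becomes
$$\sum_{k\in\mathbb Z_{2L}}(-1)^kW_{s_*}[\pi(k),\pi(k+1)],$$
where the brackets denote the profile formed by the two policies. The state $s_*$ is never re-entered, so this sum is affine in the action distribution of each $\pi(k)$ at $s_*$. In taking the supremum, we may therefore assume that each $\pi(k)$ has a label $j_k\equiv k\pmod 2$ and a point $z(k)$.

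If $j_{k+1}=j_k+1$, the upper bound in (5) shows that the $k$-th term is at most $M+c(z(k),z(k+1))$. Otherwise $j_{k+1}=j_k-1$. The lower bound in (5), with $j=j_{k+1}$, then shows that the term is at most $M-R\le M+c(z(k),z(k+1))$. Hence $E(W_{s_*})\le M+\lambda(c)$.

Conversely, repeat any cycle in $B$ four times, and use faithful policies with labels $j_k=k\bmod4$ and points $z(k)$. By (4), the $k$-th term equals $M+c(z(k),z(k+1))$. So $E(W_{s_*})=M+\lambda(c)$.

**Step 4: the other states.** At an absorbing state, $W_s$ is constant and $E(W_s)=0$. At $s=(i,v)$, expand $W_s$ by the Bellman equation. Separate the stage payoff together with a mass $\epsilon$ of the transition to $\bot_j$. This part depends only on the distribution of the phase, hence on the policy of only one player. The rest has modulus at most $\gamma(1-\epsilon)(M/\gamma+R)$. By (3) and (4),
$$E(W_s)\le M-\epsilon M+R\le M-R\le M+\lambda(c).$$
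Proposition 2.1(i) now gives $\alpha=M+\lambda(c)$. ∎

### B.2 Proof of Lemma 3.2

Each mean receives its own new variables, so it suffices to describe the construction for one mean $g$ with weight $K$. Repeating both lists six times leaves $g$ unchanged, so assume $I,J\ge6$.

Add variables $w_{ij}\in[1/\rho,\rho]$ for $i\le I$ and $j\le J$. This interval is allowed because $\rho^{-2}>1-\gamma$. For each $i$, attach the path $w_{i1},\dots,w_{iJ}$ below $a_i$. For each $j$, attach the path $w'_{1j},\dots,w'_{Ij}$ below $b_j$. Give the last node of each path the coefficient $-K/(I+J)$, and give the other new nodes the coefficient 0.

In a cycle sum, the variables $w_{ij}(k)$ occur only in
$$-\frac K{I+J}\Big[\sum_im_{a_i}(k)\prod_jw_{ij}(k)+\sum_j\frac{m_{b_j}(k-1)}{\prod_iw_{ij}(k)}\Big].\tag{6}$$
The product of the $I+J$ summands is $g(k)^{I+J}$. By the arithmetic–geometric mean inequality, (6) is at most $-Kg(k)$.

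To obtain equality, put $X_i=g(k)/m_{a_i}(k)$ and $Y_j=m_{b_j}(k-1)/g(k)$. Then $\prod_iX_i=\prod_jY_j=:Z$. Take
$$w_{ij}(k)=X_i^{1/J}\,Y_j^{1/I}\,Z^{-1/(IJ)}.$$
The row products are $X_i$ and the column products are $Y_j$, so every summand in (6) equals $g(k)$. Since $X_i,Y_j\in[\rho^{-2},\rho^2]$, we have
$$|\log_\rho w_{ij}(k)|\le\frac2J+\frac2I+\frac2J\le1,$$
and the choice is feasible. It can be made independently for each $k$ and each mean. ∎

### B.3 Proof of Lemma 3.3

We have $\nu\omega=\sqrt\nu\,\sigma^2$ and $1/\omega=\sqrt\nu\,\sigma^{-2}$. Therefore
$$\nu\omega+\frac1\omega-2\sqrt\nu=\sqrt\nu\Big(\sigma+\frac1\sigma+2\Big)\Big(\sigma+\frac1\sigma-2\Big).$$
The hypotheses give $\sigma^4\in[1/4,4]$, so $\sqrt\nu(\sigma+1/\sigma+2)\le3+2\sqrt2<6$. It follows that
$$H\le4\sqrt\nu-3\nu^{2/3}T^{-1/3}\le T.$$
The last step is the arithmetic–geometric mean inequality for $T$ and three copies of $\nu^{2/3}T^{-1/3}$. At $\nu=T^2$ and $\omega=1/T$ we get $\sigma=1$ and $H=4T-3T=T$. ∎

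## Appendix C. Proofs in Section 4

### C.1 Proof of Lemma 4.1

For a word $w$ over $\{1,2\}$, put $[w]=\sum_iw_i3^{-i}$. Distinct words have distinct values. Let $\ell$ be the largest length of a word in the instance. For $j\le q$, define maps of $[0,1]^3$ into itself by
$$F_j(a,b,\delta)=\big([X_j]+3^{-|X_j|}a,\ [Y_j]+3^{-|Y_j|}b,\ 3^{-\ell}\delta\big).$$
Let $F_{q+j}$ be the constant map with value $F_j(0,0,1)$. All $2q$ maps are $\tfrac13$-Lipschitz. Each sends the following set into itself:
$$Z=\big\{\big([X_{j_1}\cdots X_{j_n}],\,[Y_{j_1}\cdots Y_{j_n}],\,3^{-\ell n}\big):n\ge1,\ j_1,\dots,j_n\le q\big\}.$$

For $\beta\in[0,1]^{2q-1}$, put $\chi_j=\beta_j\prod_{i<j}(1-\beta_i)$ for $j<2q$, and $\chi_{2q}=\prod_i(1-\beta_i)$. These weights are nonnegative and sum to one, and each equals one for some $\beta$. Write $x=(\xi,\beta,\eta)$ with $\xi=(a,b,\delta)$ and $\eta\in[0,1]$. Define
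$$p(x,x')=\eta\big(\delta^2-2(a-b)^2\big)-14\sum_{j=1}^{2q}\chi_j(\beta)\,\|\xi'-F_j(\xi)\|^2.$$
The constant cycle with $\eta=0$, $\chi_{q+1}=1$ and $\xi=F_1(0,0,1)$ shows that $\lambda(p)\ge0$.

Suppose $j_1,\dots,j_n$ is a match. Start at $F_{j_n}(0,0,1)$, apply $F_{j_{n-1}},\dots,F_{j_1}$ in turn, and return to the start by $F_{q+j_n}$. At each step let $\beta$ select the map used. Take $\eta=1$ at the last point, where $a=b$, and $\eta=0$ elsewhere. This cycle has average $3^{-2\ell n}/n>0$.

Suppose there is no match. At a point of $Z$, the numbers $a$ and $b$ are distinct integer multiples of $\delta$, so $\delta\le|a-b|$. The function $\delta-|a-b|$ is $\sqrt3$-Lipschitz. Hence every $\xi\in[0,1]^3$ satisfies $\delta\le|a-b|+\sqrt3\operatorname{dist}(\xi,Z)$, and so
$$\eta\big(\delta^2-2(a-b)^2\big)\le6\operatorname{dist}(\xi,Z)^2.$$
Along any cycle, put $D_k=\operatorname{dist}(\xi(k),Z)$ and $e_k=\min_j\|\xi(k+1)-F_j(\xi(k))\|$. Then $D_{k+1}\le D_k/3+e_k$. The triangle inequality in $\mathbb R^L$ gives $\|D\|\le\tfrac32\|e\|$. The cycle sum of $p$ is therefore at most
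$$6\|D\|^2-14\|e\|^2\le-\tfrac12\|e\|^2\le0.$$
So $\lambda(p)=0$. ∎

### C.2 Proof of Lemma 4.2

The function $r\mapsto\log_br-\theta r$ on $(0,\infty)$ has its maximum at $r_*=1/(\theta\ln b)\in[1,b]$, with value $\Lambda=-\log_b(e\,\theta\ln b)$. By concavity, $(y-1)/(b-1)\le\log_by$ on $[1,b]$, with equality at both endpoints. Taking $r=yx/x'$ gives
$$c_\theta\le\Lambda+\log_bx'-\log_bx,\tag{7}$$
with equality when $y\in\{1,b\}$ and $r=r_*$. Summing over a cycle shows that $\lambda(c_\theta)\le\Lambda$.

For the reverse inequality, start at $x(0)=1$. Set $y(k)=1$ if $x(k)\ge r_*$, and $y(k)=b$ otherwise. Put $x(k+1)=y(k)x(k)/r_*$. This sequence stays in $[1,b]$ and gives equality in (7) at every step. Closing its first $L$ points into a cycle changes one bounded term. The resulting average is $\Lambda+O(1/L)$, so $\lambda(c_\theta)=\Lambda$. ∎

## References

[1] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

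[2] T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1(3):197–208, 1976.

[3] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41(2):135–140, 2000.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] O. Candogan, A. Ozdaglar, and P. A. Parrilo. Near-potential games: Geometry and dynamics. *ACM Transactions on Economics and Computation*, 1(2):1–32, 2013.

[6] Y. Chen and C. Maheshwari. Distributed learning of α-potential functions in strategic multi-agent systems. arXiv:2610.05516, 2026.

[7] S. P. Diliberto and E. G. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics*, 1:195–210, 1951.

[8] S. Dube. Undecidable problems in fractal geometry. *Complex Systems*, 7:423–444, 1993.

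[9] S. R. Etesami. Fully online decentralized learning in Markov α-potential games with high-probability Nash regret and last-iterate guarantees. arXiv:2612.40623.

[10] L. Gayral and M. Hoyrup. Computable ergodic optimisation. arXiv:2607.11404, 2026.

[11] X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu. Markov α-potential games. arXiv:2305.12553, 2023.

[12] X. Guo, X. Li, and Y. Zhang. An α-potential game framework for N-player dynamic games. arXiv:2403.16962, 2024.

[13] J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[14] A. Kalanther, S. Bharvirkar, S. Sastry, and C. Maheshwari. NePPO: Near-potential policy optimization for general-sum multi-agent reinforcement learning. arXiv:2603.06977, 2026.

[15] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969, 2021.

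[16] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.
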